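# Dimension-free oracle complexity of Lipschitz quasi-variational inequalities with sums and products of quasi-monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums and Cartesian products of quasi-monotone operators need not be quasi-monotone. We show that they retain a dimension-free covariance inequality, and we use it to determine the oracle complexity of the associated problems. Consider a variational inequality on a bounded closed convex subset of a Hilbert space. Assume that its operator is Lipschitz and equals a monotone operator plus a sum, product or integral of quasi-monotone operators whose supremum norms add up to at most $M$. For fixed $M>0$ and fixed bounds on the data, a point of residual $\varepsilon$ can be found with $\exp(\varepsilon^{-2+o(1)})$ evaluations of the operator, whatever the dimension and the number of terms. The terms need not be continuous or known to the algorithm. The exponent $2$ is optimal, even for randomized algorithms and even for products under a joint convex constraint. The same bound holds for quasi-variational inequalities with Lipschitz coupling through a fixed number of known real quantities. Only evaluations of the operator are counted.

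**Key words.** quasi-variational inequality, quasi-monotone operator, sums and products of operators, oracle complexity, defect of monotonicity

**AMS subject classifications.** 49J40, 47H05, 90C33, 90C60

## 1. Introduction

Variational inequalities with a monotone Lipschitz operator can be solved approximately at a cost that does not depend on the dimension [20]. Without monotonicity, the number of evaluations of the operator grows exponentially with the dimension [15, 22]. In infinite dimensions, approximate solutions may not even exist [19]. The theory of generalized monotonicity asks how much of the first situation remains under weaker hypotheses.

Quasi-monotonicity, together with a mild continuity assumption, suffices for the existence of solutions [3, 4]. Its drawback is that it has no calculus. The operator of a game is a product over the players, an excess demand is a sum over the consumers, and the operator of a stochastic problem is an expectation. Each of these operations destroys quasi-monotonicity; see [8] and [2, Example 1] for products.

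Aussel, Cao Van and Salas [2] proved existence for quasi-variational inequalities over product sets with hypotheses on the component operators only. They apply Kakutani's theorem to the product of the components' solution maps. This needs product constraints and does not extend to sums. On the algorithmic side, the published guarantees known to us beyond the monotone case rest on a Minty-type condition [1, 9, 12]. Minty solutions exist for certain separable problems [14], but a single joint constraint can remove them (Example 1). It is therefore natural to ask whether anything of quasi-monotonicity survives sums and products, and whether it is enough to solve the problem.

In this work we answer both questions for bounded operators in Hilbert spaces. A quasi-monotone operator $S$ with $|S|\le m$ satisfies
$$
\mathbb E\langle S(X),X-\mathbb EX\rangle\ge-3m\,\sigma(X)\tag{1.1}
$$
for every finitely supported random vector $X$, where $\sigma(X)$ is the largest standard deviation of $X$ in a single direction. This inequality is linear in $S$, so it passes to sums, products and integrals.

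Our main result, Theorem 2.2, concerns Lipschitz problems on bounded convex sets. If the quasi-monotone terms have total size $M$, then at accuracy $\varepsilon$ the problem needs about as many evaluations as an arbitrary Lipschitz problem in dimension $M^2/\varepsilon^2$. The logarithms of our upper and lower bounds differ by a factor $\varepsilon^{-o(1)}$ when the other parameters are fixed. The upper bound uses quasi-monotonicity only through (1.1).

Section 2 formulates the problem and states the main theorem. Section 3 proves (1.1) and derives an existence result without Lipschitz continuity. Section 4 proves the two complexity bounds, and section 5 discusses their scope.

## 2. Preliminaries and problem formulation

### 2.1. Preliminary notions and notation

Throughout, $H$ is a real Hilbert space with norm $|\cdot|$, and $c$ denotes positive absolute constants that may change from line to line. For a closed convex set $K$, we write $P_K$ for the projection onto $K$ and $N_K(x)$ for the normal cone at $x\in K$.

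An operator $S:C\to H$ is *quasi-monotone* if, for all $x,x'\in C$, the numbers $\langle S(x),x'-x\rangle$ and $\langle S(x'),x-x'\rangle$ are not both positive. For instance, $x\mapsto\varphi(x)w$ is quasi-monotone for every $w\in H$ and every function $\varphi\ge0$.

Let $T:C\to H$, and let $K:C\rightrightarrows C$ have closed convex values. We put
$$
\mathcal G=\{(x,z):x\in K(x),\ z\in T(x)+N_{K(x)}(x)\}.
$$
A point $x$ is an *$\varepsilon$-solution* of $QVI(T,K)$ if $(x,z)\in\mathcal G$ for some $|z|\le\varepsilon$. Such a point is exactly feasible, and $\langle T(x),y-x\rangle\ge-\varepsilon|y-x|$ for all $y\in K(x)$. Solutions correspond to $\varepsilon=0$.

We use two classical theorems.

- *Kirszbraun's theorem* [5, Chapter 1]. A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
- *The Johnson–Lindenstrauss lemma* [16]. For every finite $Z\subset H$ there are $k\le c\log(2\,\#Z)$ and $g:Z\to\mathbb R^k$ with $\frac12|z-z'|\le|g(z)-g(z')|\le|z-z'|$.

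### 2.2. Sums and products of quasi-monotone operators

**Definition 2.1.** An operator $F:C\to H$ is an *aggregate of mass at most $M$* if
$$
F(x)=A(x)+\int S_\omega(x)\,d\mu(\omega)\qquad(x\in C),
$$
where $A$ is monotone, $\mu$ is a positive measure, each $S_\omega$ is quasi-monotone, $|S_\omega|\le m(\omega)$ on $C$, and $\int m\,d\mu\le M$.

The integral is a Bochner integral, and finite sums are included. A product $(T_1(x_1),\dots,T_n(x_n))$ of quasi-monotone operators is the sum of the quasi-monotone operators $(0,\dots,T_i(x_i),\dots,0)$. Hence it is an aggregate of mass at most $\sum_i\sup|T_i|$.

*Example 1.* The operators $T_i(x_i)=2-x_i$, $i=1,2$, are quasi-monotone on $[-1,1]$. Their product $T$ has no Minty solution on $C=\{(s,-s):|s|\le1\}$. That is, no $x\in C$ satisfies $\langle T(y),y-x\rangle\ge0$ for all $y\in C$.

*Proof.* For $x=(r,-r)$ and $y=(s,-s)$ the inequality reads $s(r-s)\ge0$. The choices $s=\pm1$ force $r=1$ and $r=-1$. ∎

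*Example 2.* On the unit ball $C$ of $\ell_2$, let $Ax=(x_n/n)_n$, $w=(1/n)_n$ and $T(x)=Ax+(1-|x|)w$. This is a Lipschitz aggregate whose variational inequality has no exact solution.

*Proof.* A solution with $|x|<1$ would put $w$ in the range of $A$, which is impossible. If $|x|=1$, then $\langle T(x),x\rangle>0$, so $x$ is not a solution. ∎

Approximate solutions are thus the appropriate goal. We allow both the operator and the constraint to be coupled through $d\ge0$ real quantities, such as prices or congestion levels. Let $\Lambda$ be the closed unit ball of $\mathbb R^d$. We assume the following.

- **(A1)** $C\subset H$ is nonempty, closed and convex, of diameter at most $R$, and $a:C\to\Lambda$ is continuous.
- **(A2)** $K(x)=K_{a(x)}$, where the sets $K_\lambda\subset C$, $\lambda\in\Lambda$, are nonempty, closed and convex. The Hausdorff distance between $K_\lambda$ and $K_{\lambda'}$ is at most $\Gamma R|\lambda-\lambda'|$.
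- **(A3)** $T:C\to H$ is bounded by $G$ and is $(G/R)$-Lipschitz. For each $\lambda\in\Lambda$ there is an aggregate $F_\lambda$ of mass at most $M$ with $|T(x)-F_\lambda(x)|\le G|a(x)-\lambda|$ on $C$.

For $d=0$ this is a variational inequality whose operator is an aggregate. Product operators $T(x)=(F_i(x_i,a(x)))_i$ with each $F_i(\cdot,\lambda)$ bounded and quasi-monotone are covered as soon as $T$ is Lipschitz and $F$ is uniformly Lipschitz in $\lambda$. The sets $K_\lambda$ need not be products or have interior points.

An *algorithm* knows $C$, $a$, the sets $K_\lambda$ and the constants above. It learns about $T$ only by evaluating it at points of $C$, and it does not know the $F_\lambda$. Its cost is the number of evaluations. All other operations are free.

**Theorem 2.2.** *There is an absolute constant $c$ with the following properties. Let $\varepsilon>0$ and $\ell=3+\log\big(1+d+\Gamma+(G+M)/\varepsilon\big)$.*

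(a) *Under* (A1)–(A3), *$QVI(T,K)$ has an $\varepsilon$-solution, and a deterministic algorithm finds one with at most*
$$
\exp\Big[\Big(1+d+\frac{M^2}{\varepsilon^2}\Big)\,e^{c\sqrt{\ell\log\ell}}\Big]
$$
*evaluations of $T$.*

(b) *Suppose that $G\ge c\varepsilon$ and $d+M^2/\varepsilon^2\ge c$. There are a finite-dimensional $H$, and $C$ and $a$ satisfying* (A1), *such that the following holds with $K\equiv C$. Every randomized algorithm that finds an $\varepsilon$-solution with probability at least $2/3$ for each $T$ satisfying* (A3) *needs at least*
$$
\exp\Big[\frac1c\Big(d+\frac{M^2}{\varepsilon^2}\Big)\Big]
$$
*evaluations in the worst case. For $d=0$, this remains true if $T$ is restricted to finite sums, or to finite products, of Lipschitz quasi-monotone operators whose supremum norms add up to at most $M$.*

In particular, for fixed $M,G>0$, $\Gamma$ and $d$, the worst-case cost is $\exp(\varepsilon^{-2+o(1)})$ as $\varepsilon\to0$.

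## 3. The defect of monotonicity

### 3.1. A covariance inequality

A *sample* in $C$ is a random vector $X$ with finitely many values, all in $C$. We put
$$
\sigma(X)=\sup_{|e|\le1}\big(\mathbb E\langle e,X-\mathbb EX\rangle^2\big)^{1/2}.
$$

**Definition 3.1.** The *defect* $\operatorname{def}(F)\in[0,\infty]$ of $F:C\to H$ is the infimum of the numbers $M\ge0$ such that $\mathbb E\langle F(X),X-\mathbb EX\rangle\ge-M\sigma(X)$ for all samples $X$ in $C$.

**Theorem 3.2.** *If $S$ is quasi-monotone and $|S|\le m$, then $\operatorname{def}(S)\le3m$.*

*Proof.* We may assume $m=1$. Let $X$ be a sample, $X'$ an independent copy, $\bar x=\mathbb EX$ and $\sigma=\sigma(X)$. Put $h(x)=\langle S(x),\bar x-x\rangle$, so that
$$
\langle S(x),x'-x\rangle=h(x)+\langle S(x),x'-\bar x\rangle.
$$
If $h(x)\ge t$ and $h(x')\ge t$, where $t>0$, quasi-monotonicity gives $\langle S(x),x'-\bar x\rangle\le-t$ or $\langle S(x'),x-\bar x\rangle\le-t$.

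Let $p(t)=\mathbb P(h(X)\ge t)$. By symmetry, and by Chebyshev's inequality conditionally on $X$,
$$
p(t)^2\le2\,\mathbb P\big(h(X)\ge t,\ \langle S(X),X'-\bar x\rangle\le-t\big)\le2p(t)\sigma^2/t^2.
$$
Hence $\mathbb Eh(X)\le\int_0^\infty\min(1,2\sigma^2/t^2)\,dt=2\sqrt2\,\sigma$. ∎

**Corollary 3.3.** *An operator has defect zero if and only if it is monotone. The defect of a sum or of a product is at most the sum of the defects. An aggregate of mass at most $M$ has defect at most $3M$.*

*Proof.* The first assertion follows from
$$
2\,\mathbb E\langle F(X),X-\mathbb EX\rangle=\mathbb E\langle F(X)-F(X'),X-X'\rangle,
$$
using two-point samples for necessity. The others follow from linearity in $F$, from Theorem 3.2, and from $\sigma(X_i)\le\sigma(X)$ for each component $X_i$ of $X$. ∎

In finite dimensions, being an aggregate is no restriction on a bounded operator. This is the analogue of Debreu's theorem on excess demand functions [10]. The restriction lies in the mass.

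**Proposition 3.4.** *Every $T:C\subset\mathbb R^n\to\mathbb R^n$ with $|T|\le1$ is an aggregate of mass at most $3\sqrt n$. On the unit ball, $T(x)=-x$ is not an aggregate of mass less than $\sqrt n/3$.*

*Proof.* A standard Gaussian vector $\omega$ satisfies $\mathbb E|\omega|<\sqrt n$ and $\mathbb E\langle\omega,e\rangle_+=(2\pi)^{-1/2}>1/3$ for $|e|=1$. Take independent copies $\omega_1,\dots,\omega_q$ and put $w_i=3\omega_i/q$. By the uniform law of large numbers, for large $q$ there is an outcome with $\sum|w_i|\le3\sqrt n$ and $\sum\langle w_i,e\rangle_+\ge1$ for all unit $e$.

The last sum is the support function of $\sum_i[0,w_i]$, so this set contains the unit ball. Thus $T(x)=\sum\varphi_i(x)w_i$ with $0\le\varphi_i\le1$.

For the second assertion, apply Corollary 3.3 to $X$ uniform on the vectors $\pm e_i$, for which $\sigma(X)=n^{-1/2}$. ∎

### 3.2. Existence without Lipschitz continuity

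A map $K$ is *weakly Mosco continuous* if $x_n\rightharpoonup x$ implies two things: each point of $K(x)$ is a strong limit of points $y_n\in K(x_n)$, and every weak cluster point of a sequence $y_n\in K(x_n)$ lies in $K(x)$.

Kanzow and Steck [18, Theorem 4.4] proved that $QVI(F,K)$ is solvable under the following conditions. The map $K$ is weakly Mosco continuous, with nonempty closed convex values in a fixed weakly compact convex set. The operator $F$ is bounded on bounded sets and Brézis pseudomonotone. The latter means that $x_n\rightharpoonup x$ and $\limsup\langle F(x_n),x_n-x\rangle\le0$ imply $\langle F(x),x-y\rangle\le\liminf\langle F(x_n),x_n-y\rangle$ for all $y$.

**Theorem 3.5.** *Let $C$ be bounded, closed and convex, and let $K:H\rightrightarrows C$ be weakly Mosco continuous with nonempty closed convex values. Assume that*

(i) *$T:H\to H$ is bounded on bounded sets and norm-to-weak continuous;*

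(ii) *for each $x\in H$ there is $F_x:H\to H$, of finite defect on each bounded set, such that $|T(x_n)-F_x(x_n)|\to0$ whenever $x_n\rightharpoonup x$.*

*Then $QVI(T+\delta I,K)$ has a solution for every $\delta>0$. Consequently, $QVI(T,K)$ has an $\varepsilon$-solution for every $\varepsilon>0$.*

Hypothesis (ii) holds for $T=(T_i(x_i,x_{-i}))_i$ satisfying (i) if each $T_i(\cdot,x_{-i})$ is quasi-monotone and $T_i(\cdot,x^n_{-i})\to T_i(\cdot,x_{-i})$ uniformly on bounded sets whenever $x^n\rightharpoonup x$. It also holds for finite sums of such operators.

*Proof.* We claim that $x_n\rightharpoonup x$ implies $\liminf\langle T(x_n),x_n-x\rangle\ge0$. Otherwise, along a subsequence, $\langle F_x(x_n),x_n-x\rangle\to-b<0$ and $|\langle x_i-x,x_j-x\rangle|\le2^{-i-j}$ for $i\ne j$. The Gram matrix of the vectors $x_i-x$ then has finite operator norm $Q$.

If $X_N$ is uniform on $x_1,\dots,x_N$, both $\sigma(X_N)^2$ and $|\mathbb EX_N-x|^2$ are at most $Q/N$. The vectors $F_x(x_n)$ are bounded, so $\mathbb E\langle F_x(X_N),X_N-\mathbb EX_N\rangle\to-b$. This contradicts the finiteness of the defect.

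By the claim, $x_n\rightharpoonup x$ and $\limsup\langle T(x_n)+\delta x_n,x_n-x\rangle\le0$ force $x_n\to x$ strongly. So $T+\delta I$ is Brézis pseudomonotone by (i), and the cited theorem applies. Its solution $x$ is a $\delta|x|$-solution of $QVI(T,K)$. ∎

## 4. Complexity results for quasi-variational inequality problems

### 4.1. Auxiliary lemmas

The following four lemmas are variants of known arguments. They come, respectively, from the construction of stable manifold widths [7], Maurey's empirical method [21], the use of exponential tilts to reduce covariance [13], and Blackwell's approachability theorem [6].

**Lemma 4.1.** *Let $C$ be closed and convex, of diameter at most $1$, and let $Z\subset C$ be finite and nonempty. There are $k\le c\log(2\,\#Z)$, a continuous $g:C\to[-1,1]^k$ and a $2$-Lipschitz $\psi:\mathbb R^k\to C$ such that $|\psi(g(x))-x|\le3\operatorname{dist}(x,Z)$ on $C$.*

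*Proof.* Take $g$ on $Z$ from the Johnson–Lindenstrauss lemma, translated so that it vanishes at a point of $Z$. Extend $g$ and $g^{-1}$ by Kirszbraun's theorem, and let $\psi$ be the second extension followed by $P_C$. Then $|g|\le1$ on $C$, and $\psi\circ g$ is $2$-Lipschitz and fixes $Z$. ∎

**Lemma 4.2.** *Let finitely many points $w_i$ lie in a ball of radius $\rho$, and let $m_i\ge0$ satisfy $\sum m_i\le W$. Let $Y$ be the set of barycenters $\sum\mu_iw_i$ of probability vectors with $\mu_i\le m_i$. For every $\tau>0$, $Y$ contains a $\tau\rho$-net of itself with at most $2W^q$ points, where $q=\lceil8/\tau^2\rceil$.*

*Proof.* For $b\in Y$, let $E_b$ be the set of $q$-tuples of indices whose points have mean within $\tau\rho/2$ of $b$. If $b$ is the barycenter of $\mu$, Chebyshev's inequality gives $m^{\otimes q}(E_b)\ge\mu^{\otimes q}(E_b)\ge1/2$.

Points at mutual distances greater than $\tau\rho$ have disjoint sets $E_b$, so there are at most $2W^q$ of them. A maximal such family is the required net. ∎

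**Lemma 4.3.** *Let $|u_t|\le1$ and $\theta_t>0$ for finitely many $t$, and let $B>0$. There is $p$ with $|p|\le B$ such that the sample $U$ equal to $u_t$ with probability proportional to $\theta_te^{\langle p,u_t\rangle}$ satisfies $\sigma(U)^2\le1/B$.*

*Proof.* Maximize $\log\sum_t\theta_te^{\langle p,u_t\rangle}-|p|^2/(2B)$ over the span of the $u_t$. The first-order condition is $p=B\,\mathbb EU$. The second-order condition is $\operatorname{Cov}(U)\le I/B$. ∎

**Lemma 4.4.** *Let $\mathcal W$ be a subset of the unit ball of a Hilbert space, and let $\mathcal W_0\subset\mathcal W$ be finite and nonempty. In round $t$, a player announces a finite combination $q_t$ of elements of $\mathcal W$, with positive coefficients, involving every element of $\mathcal W_0$. The player then receives $\zeta_t$ with $|\zeta_t|\le1$ and $\langle q_t,\zeta_t\rangle\le0$. The player can ensure that*
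$$
\langle w,\zeta_1+\dots+\zeta_N\rangle\le\sqrt{3N}\qquad\text{for all }w\in\mathcal W\text{ and all }N.
$$

*Proof.* Let $\mathcal K$ be the closed convex cone generated by $\mathcal W$. Put $s_t=\zeta_1+\dots+\zeta_t$ and $p_t=P_{\mathcal K}s_t$. Then $s_t-p_t$ lies in the polar cone $\mathcal K^\circ$, and $|p_t|=\operatorname{dist}(s_t,\mathcal K^\circ)$.

The player announces any admissible $q_{t+1}$ with $|q_{t+1}-p_t|\le1$. Then $|p_{t+1}|^2\le|p_t+\zeta_{t+1}|^2\le|p_t|^2+3$. Finally, $\langle w,s_N\rangle\le\langle w,p_N\rangle\le\sqrt{3N}$. ∎

### 4.2. The upper bound

Rescale $C$ by $1/R$ and $T$ by $3/\varepsilon$. After renaming the constants and using Corollary 3.3, we may assume that
$$
R=1,\qquad G\ge1,\qquad\Gamma\ge1,\qquad\operatorname{def}(F_\lambda)\le M.
$$
The new $M$ is the old $9M/\varepsilon$, and the logarithms of $G$, $\Gamma$ and $2+d+M^2$ are at most $c\ell$. We must find $(x,z)\in\mathcal G$ with $|z|\le3$.

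We use proximal problems whose center may move with the unknown, but only through a few coordinates.

**Definition 4.5.** A *guide of dimension $k\ge1$* is a map $y=\psi\circ g$, known to the algorithm, where $g:C\to[-1,1]^k$ is continuous and $\psi:\mathbb R^k\to C$ is $2$-Lipschitz. For $\alpha\ge1$ and $0<\eta\le1$, an *$(\alpha,\eta)$-pair* for $y$ is a pair $(x,z)\in\mathcal G$ with
$$
|z+\alpha(x-y(x))|\le\eta\,\big(1+\alpha|x-y(x)|\big).
$$

This is a relative error criterion in the spirit of Solodov and Svaiter [23]. Every $(\alpha,\eta)$-pair satisfies $|z|\le3\alpha$. It therefore suffices to find a $(1,1)$-pair for a constant guide. Note also that a convex combination of guides of dimensions $k$ and $k'$ is a guide of dimension $k+k'$.

For large $\alpha$, pairs can be found directly.

**Lemma 4.6.** *If $\alpha\ge G/\eta$, an $(\alpha,\eta)$-pair for a guide of dimension $k$ can be found with at most $(cG\sqrt k/\eta)^k$ evaluations.*

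*Proof.* Evaluate $T\circ\psi$ on an $\eta/(4G)$-net of $[-1,1]^k$. A partition of unity gives a continuous $\widehat T$ with $|\widehat T-T\circ\psi|\le\eta$ on the cube. Put
$$
X(s,\lambda)=P_{K_\lambda}\big(\psi(s)-\widehat T(s)/\alpha\big).
$$
This map is continuous, because the projection of a point onto a closed convex set depends continuously on the set in the Hausdorff distance. By Brouwer's theorem, there is $(s,\lambda)\in[-1,1]^k\times\Lambda$ such that $x=X(s,\lambda)$ satisfies $g(x)=s$ and $a(x)=\lambda$.

Evaluate $T(x)$ and put $z=T(x)-\widehat T(s)+\alpha(\psi(s)-x)$. Then $(x,z)\in\mathcal G$ and
$$
|z+\alpha(x-y(x))|=|T(x)-\widehat T(s)|\le\eta+G|x-y(x)|.
$$
Since $G\le\eta\alpha$, this is an $(\alpha,\eta)$-pair. ∎

The main step lowers the proximal weight by a factor $\kappa$. Powers of $\kappa$ enter the new dimension only in an additive term, and this is what produces the sharp exponent. The use of continuous test functions below follows the calibration literature [17, 24].

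**Proposition 4.7.** *Let $\alpha\ge1$, $\kappa\ge2$, $0<\eta\le1$, and let $y$ be a guide of dimension $k$. Put $n=k+d+1$ and*
$$
h=c\Big[n\log\frac{2nG\Gamma\alpha\kappa}{\eta}+\Big(\frac\kappa\eta\Big)^6\big(M^2+\log2n\big)\Big].
$$
*An $(\alpha,\eta)$-pair for $y$ can be found by successively computing at most $e^h$ pairs, each a $(\kappa\alpha,\eta/10)$-pair for a guide of dimension at most $h$. No other evaluations are needed.*

*Proof.* Set
$$
\gamma=\frac{\eta^2}{16\kappa\alpha},\qquad
\delta=\frac{\gamma}{100\,G\Gamma\kappa\alpha},\qquad
B=1+\Big(\frac{64\kappa M}{\eta^2}\Big)^2,\qquad
D(x)=\frac1\alpha+|x-y(x)|.
$$
To $(x,z)\in\mathcal G$ we associate $f=z+\alpha(x-y(x))$. Our goal is $|f|\le\eta\alpha D(x)$.

*Step 1. Cells.* Let $\phi(x)=(g(x),a(x),|x-y(x)|)\in[-1,1]^n$. Divide this cube into small cubes, and each of them into $n!$ simplices in the standard way. We obtain a triangulation of mesh at most $\delta$ whose total number $\nu$ of faces satisfies $\log\nu\le cn\log(n/\delta)$.

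For a vertex $v$, let $\theta_v(x)$ be the corresponding barycentric coordinate of $\phi(x)$. These functions form a continuous partition of unity on $C$, and at most $n+1$ of them are positive at any point. Discard the vertices with $\theta_v\equiv0$. For each remaining $v$, choose $x_v$ with $\theta_v(x_v)>0$ and put
$$
y_v=y(x_v),\qquad\lambda_v=a(x_v),\qquad D_v=D(x_v),\qquad
\gamma_v=\frac{\eta^2\alpha D_v^2}{16\kappa}\in[\gamma,\alpha].
$$
If $\theta_v(x)>0$, then $|\phi(x)-\phi(x_v)|\le2\delta$. Since $6\delta\le1/\alpha$, it follows that
$$
|y(x)-y_v|\le4\delta,\qquad|a(x)-\lambda_v|\le2\delta,\qquad|x-y_v|\le D_v\le2D(x).\tag{4.1}
$$

Put $u_v(x)=(x-y_v)/D_v$. A *test* is a triple $(v,p,w)$ with $p\in H$, $|p|\le B$, $w\in C$ and $|w-y_v|\le D_v$. Its *weight* and its *score* are
$$
\omega(x)=\theta_v(x)e^{\langle p,u_v(x)\rangle},\qquad
s(x,f)=\omega(x)\big(\langle f,x-w\rangle+\gamma_v\big).
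$$

*Step 2. One round.* Consider finitely many tests $(v_i,p_i,w_i)$, among which every vertex occurs, and coefficients $\beta_i>0$. We claim that one $(\kappa\alpha,\eta/10)$-pair, for a suitable guide, either attains our goal or satisfies
$$
\sum_i\beta_is_i(x,f)\le0.\tag{4.2}
$$
Define the continuous maps
$$
\mu_i(x)=\frac{\beta_i\omega_i(x)}{\sum_j\beta_j\omega_j(x)},\qquad y^*(x)=\sum_i\mu_i(x)w_i\in C.
$$

We first approximate $y^*$ by a guide. For a face $\Delta$, let $C_\Delta$ be the set of points $x$ for which $\{v:\theta_v(x)>0\}$ is the vertex set of $\Delta$. Suppose that $x\in C_\Delta$. Only the tests with $v_i\in\Delta$ contribute to $y^*(x)$. Keeping in the denominator only the tests with the same vertex, we get
$$
\mu_i(x)\le m_i:=\frac{e^{2B}\beta_i}{\sum_{j:\,v_j=v_i}\beta_j},\qquad
\sum_{i:\,v_i\in\Delta}m_i\le(n+1)e^{2B}.
$$
By (4.1), the corresponding $w_i$ lie in a ball of radius $\rho=2\max_{v\in\Delta}D_v$, and $\rho\le4D(x)$ for all $x\in C_\Delta$.

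Apply Lemma 4.2 with $\tau=\eta/(60\kappa)$ to each face with $C_\Delta\neq\emptyset$, and let $Z\subset C$ be the union of the nets. Then $\operatorname{dist}(y^*(x),Z)\le\eta D(x)/(15\kappa)$ on $C$, and
$$
\log\#Z\le\log2\nu+c(\kappa/\eta)^2(B+\log2n).
$$
Composing $y^*$ with the maps of Lemma 4.1 gives a guide $y'$ such that
$$
|y'(x)-y^*(x)|\le\frac{\eta D(x)}{5\kappa}\qquad(x\in C).\tag{4.3}
$$
The guide $\bar y=\kappa^{-1}y+(1-\kappa^{-1})y'$ has dimension at most $k+c\log(2\,\#Z)\le h$.

Compute a $(\kappa\alpha,\eta/10)$-pair $(x,z)$ for $\bar y$. Write $\alpha'=(\kappa-1)\alpha$, $r=y'(x)-x$ and $D=D(x)$. Since $z+\kappa\alpha(x-\bar y(x))=f-\alpha'r$, we have
$$
|f-\alpha'r|\le\frac\eta{10}\big(\alpha D+\alpha'|r|\big).
$$
Suppose that the goal is not attained, so that $|f|>\eta\alpha D$. The last inequality gives successively
$$
\alpha'|r|\ge\tfrac45\eta\alpha D,\qquad|f-\alpha'r|\le\tfrac14\alpha'|r|.
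$$
In particular $|r|\ge4\eta D/(5\kappa)$, so (4.3) gives $|y^*(x)-x-r|\le|r|/4$. Therefore
$$
\langle f,y^*(x)-x\rangle\ge\frac7{16}\alpha'|r|^2\ge\frac{\eta^2\alpha D^2}{4\kappa}.
$$
By (4.1), the right-hand side is at least $\gamma_v$ whenever $\theta_v(x)>0$. Hence $\sum_i\mu_i(x)(\langle f,x-w_i\rangle+\gamma_{v_i})\le0$, which is (4.2).

*Step 3. Many rounds.* Let $\Phi(u)=(u^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that $\langle\Phi(u),\Phi(u')\rangle=e^{\langle u,u'\rangle}$. Let $(e_v)$ be an orthonormal family indexed by the vertices. The score of the test $(v,p,w)$ is the inner product of
$$
e_v\otimes\Phi(p/\sqrt B)\otimes(1,\,y_v-w)
$$
with the following vector, which does not depend on the test:
$$
\sum_{v'}\theta_{v'}(x)\,e_{v'}\otimes\Phi\big(\sqrt B\,u_{v'}(x)\big)\otimes\big(\langle f,x-y_{v'}\rangle+\gamma_{v'},\,f\big).
$$
The pairs of Step 2 satisfy $|z|\le3\kappa\alpha$ and $|f|\le4\kappa\alpha$. So these two vectors have norms at most $2e^{B/2}$ and $9\kappa\alpha e^{B/2}$.

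Divide them by these bounds and play the game of Lemma 4.4, with one test for each vertex in $\mathcal W_0$. The answers are supplied by Step 2, and we stop when the goal is attained. If $N$ rounds pass without stopping, the resulting $(x_t,z_t,f_t)$ satisfy
$$
\sum_{t=1}^Ns(x_t,f_t)\le18\kappa\alpha e^B\sqrt{3N}\qquad\text{for every test}.\tag{4.4}
$$
We show that this is impossible for $N=\lceil3(72\kappa\alpha\nu e^{2B}/\gamma)^2\rceil$, which is at most $e^h$.

*Step 4. Contradiction.* Some vertex $v$ satisfies $\sum_t\theta_v(x_t)\ge N/\nu$. Apply Lemma 4.3 to the points $u_v(x_t)$ with positive weights $\theta_v(x_t)$, and let $p$ be the resulting vector. Choose $t$ at random with probability proportional to $\theta_v(x_t)e^{\langle p,u_v(x_t)\rangle}$. Put $X=x_t$ and $w=\mathbb EX$.

Then $(v,p,w)$ is a test, its weights add up to at least $Ne^{-B}/\nu$, and $\sigma(X)\le D_v/\sqrt B$. By (4.4) and the choice of $N$,
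$$
\mathbb E\langle f_t,x_t-w\rangle\le-\gamma_v+\gamma/4\le-\tfrac34\gamma_v.\tag{4.5}
$$

On the other hand, put $\xi_t=z_t-T(x_t)\in N_{K(x_t)}(x_t)$ and write
$$
f_t=F_{\lambda_v}(x_t)+\alpha(x_t-y_v)+\xi_t+\big[T(x_t)-F_{\lambda_v}(x_t)+\alpha(y_v-y(x_t))\big].
$$
We bound from below the contribution of each term to the left-hand side of (4.5).

- The first contributes at least $-MD_v/\sqrt B$, by the definition of the defect. This is at least $-\gamma_v/4$, because $\alpha D_v\ge1$.
- The second contributes $\alpha\,\mathbb E|X-w|^2\ge0$.
- By (4.1) and (A2), every value of $X$ lies within $4\Gamma\delta$ of the convex set $K(x_t)$, and so does $w$. Thus the third contributes at least $-4\Gamma\delta(3\kappa\alpha+G)$.
- The bracket has norm at most $2G\delta+4\alpha\delta$, and $|x_t-w|\le1$.

The last two losses total at most $22G\Gamma\kappa\alpha\delta\le\gamma_v/4$. Hence the left-hand side of (4.5) is at least $-\gamma_v/2$, a contradiction. ∎

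*Proof of Theorem 2.2*(a). Put
$$
J=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\qquad\kappa=10\,G^{1/J},\qquad\alpha_j=\kappa^j,\qquad\eta_j=10^{-j}.
$$
Start from a constant guide of dimension $1$. At depths $j=0,\dots,J-1$, compute $(\alpha_j,\eta_j)$-pairs recursively by Proposition 4.7. At depth $J$ use Lemma 4.6, which applies because $\alpha_J=G/\eta_J$. The result is a $(1,1)$-pair, as required.

It remains to count the evaluations. We have
$$
\log(\kappa/\eta_J)\le c\sqrt{\ell\log\ell},\qquad\log(G\Gamma\alpha_J\kappa/\eta_J)\le c\ell.
$$
For a sufficiently large absolute constant $c_1$, define
$$
n_0=(2+d+M^2)(\kappa/\eta_J)^6,\qquad n_{j+1}=c_1n_j(\ell+\log n_j).
$$
By induction, each guide at depth $j$ has $k+d+1\le n_j$, and the corresponding $h$ satisfies $h+d+1\le n_{j+1}$.

The numbers $b_j=\ell+\log n_j$ satisfy $b_0\le c\ell$ and $b_{j+1}=b_j+\log(c_1b_j)$. Hence $\sqrt{b_{j+1}}\le\sqrt{b_j}+c$. Since $J\le2\sqrt\ell$, we get $b_j\le c\ell$ for all $j\le J$, and so
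$$
n_J\le n_0(c\ell)^J\le(2+d+M^2)\,e^{c\sqrt{\ell\log\ell}}.
$$
Lemma 4.6 is called at most $e^{Jn_J}$ times, and each call uses at most $e^{c\ell n_J}$ evaluations. Returning to the original constants gives the stated bound. ∎

### 4.3. The lower bound

We need an exponential lower bound for approximate fixed points in the Euclidean norm. Such a bound is due to Rubinstein [22], following [15]. We include a proof of the exact form that we use. It combines the fan of Lin and Sternfeld [19] with the usual random chain argument (see, e.g., [11]). The notation of subsection 4.2 is no longer in force.

**Lemma 4.8.** *There are absolute constants $\beta,L_0,n_*>0$ with the following property. Let $n\ge n_*$ and $Q=[-n^{-1/2},n^{-1/2}]^n$. There is a random $L_0$-Lipschitz map $f$ from the unit ball of $\mathbb R^n$ into $Q$ such that any randomized algorithm making at most $e^{\beta^2n/8}-2$ evaluations finds $x$ with $|x-f(x)|\le\beta$ with probability at most $1/2$.*

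*Proof.* We work first with finitely supported sequences, with basis $e_0,e_1,\dots$. Let $\pi$ be the piecewise affine path with $\pi(i)=e_i$, extended by $\pi(\tau)=e_0$ for $\tau\le0$. Let
$$
\mathcal F=\{t\pi(\tau):0\le t\le2,\ \tau\ge0\}.
$$
For a sequence $\xi$ with entries in $[0,1]$, put
$$
r(\xi)_i=\Big(\xi_i-\max_{|j-i|\ge2}\xi_j\Big)_+.
$$
Then $r(\xi)$ is supported on at most two consecutive indices, so it belongs to $\mathcal F$. The map $r$ is $2$-Lipschitz for $|\cdot|_\infty$, does not enlarge supports, and fixes each $\pi(\tau)$.

Let $\chi(t)$ be $4t-1$ truncated to $[0,1]$, and let $s(t)$ be $4t-3$ truncated to $[-1,1]$. Define on $\mathcal F$
$$
\Psi(t\pi(\tau))=(1-\chi(t))e_0+\chi(t)\,\pi(\tau+s(t)).
$$
Its values are probability vectors. It is Lipschitz for $|\cdot|_1$, because $\chi$ vanishes on $[0,1/4]$ and, for $\tau,\tau'\ge0$,
$$
\min(|\tau-\tau'|,1)\le|\pi(\tau)-\pi(\tau')|_1\le2\min(|\tau-\tau'|,1).
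$$

The map $r\circ\Psi$ has no fixed point $u=t\pi(\tau)$, as the following cases show.

- If $t\ge1/2$, a fixed point would equal $\pi(\tau+s(t))$. Then $t=1$ and $\pi(\tau)=\pi(\tau+1)$, which is false.
- If $t=0$, or if $t<1/2$ and $\tau\le1$, then $r(\Psi(u))=e_0\ne u$.
- If $0<t<1/2$ and $\tau>1$, the entry of index $\lceil\tau\rceil$ is positive in $u$ and zero in $\Psi(u)$.

The function $|u-r(\Psi(u))|_\infty$ is continuous in $(t,\tau)$, and it is $1$-periodic in $\tau$ for $\tau\ge3$. It is therefore bounded below by a positive number, which we call $8\beta$.

Let $N=\lfloor e^{\beta^2n/8}\rfloor$. Let $v_0,\dots,v_{N+1}$ be independent uniform vertices of $Q$, and let $V$ be linear with $Ve_i=v_i$. For $1\le m\le N+1$, let $\xi^m(x)$ have entries $(\langle x,v_i\rangle-\beta)_+$ for $i<m$, and zero otherwise. Put
$$
f_m=V\circ\Psi\circ r\circ\xi^m,\qquad f=f_{N+1}.
$$
These maps take values in $Q$, and $f_m$ depends only on $v_0,\dots,v_m$. They have an absolute Lipschitz constant, since $|u-u'|_1\le4|u-u'|_\infty$ on $\mathcal F$.

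Consider an algorithm with queries $x_1,\dots,x_{N-1}$ and output $x_N$. Simulate it by answering the $m$th query with $f_m$. Then $x_m$ is independent of $v_i$ for $i\ge m$. By Hoeffding's inequality, with probability at least $1-2(N+2)^2e^{-\beta^2n/2}$,
$$
\langle x_m,v_i\rangle\le\beta\quad(1\le m\le i\le N),\qquad|\langle v_i,v_j\rangle|\le\beta\quad(i\ne j).
$$
This probability is at least $1/2$ for large $n$. On this event, the simulation coincides with the run on $f$.

Put $\xi=\xi^{N+1}(x_N)$ and $u=r(\xi)$. On the same event $\xi_N=0$, so $\Psi(u)$ is supported in $\{0,\dots,N\}$. If $|x_N-f(x_N)|\le\beta$, then $|\langle x_N,v_i\rangle-\Psi(u)_i|\le2\beta$ for $i\le N$. Hence $|\xi-\Psi(u)|_\infty\le3\beta$ and $|u-r(\Psi(u))|_\infty\le6\beta$. This contradicts the definition of $\beta$. ∎

*Proof of Theorem 2.2*(b). Let $\varepsilon'=2\varepsilon/\beta$ and
$$
n=\max\big(d,\lfloor(M/(6\varepsilon'))^2\rfloor\big).
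$$
If the constant in the theorem is large enough, then $n\ge n_*$ and $n\ge(d+M^2/\varepsilon^2)/c$. Take $C=Q$ and $T(x)=\varepsilon'(x-f(x))$. The size and the Lipschitz constant of $T$ are at most $c\varepsilon$, and a dilation adjusts the diameter to $R$.

If $z\in T(x)+N_Q(x)$, then $\langle z,x-f(x)\rangle\ge\varepsilon'|x-f(x)|^2$, because $f(x)\in Q$. So every $2\varepsilon$-solution satisfies $|x-f(x)|\le\beta$. By Lemma 4.8, it remains to verify the last part of (A3).

If $n=d$, take $a(x)=x$ and the constant operators $F_\lambda\equiv T(\lambda)$.

Otherwise take $a\equiv0$ and $F_\lambda=T$. On $Q$, each coordinate $T^i$ of $T$ is bounded in absolute value by $b=2\varepsilon'/\sqrt n$. With $\mathbf 1=(1,\dots,1)$, we can write
$$
T(x)=-b\mathbf 1+\sum_{i=1}^n\big(T^i(x)+b\big)e_i.
$$
This is a sum of $n+1$ Lipschitz quasi-monotone operators whose supremum norms add up to at most $6\varepsilon'\sqrt n\le M$.

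Finally, we turn this sum into a product. Let $H_0=\mathbb R^n$ and $H_i=\mathbb R\times\mathbb R^n$ for $1\le i\le n$. Put
$$
Ex=\big(x,\ (x_i,x/\sqrt n)_{1\le i\le n}\big),\qquad C=E(Q).
$$
On the projections of $C$ define
$$
\widetilde T_0\equiv-b\mathbf 1,\qquad\widetilde T_i(t,y)=\big(T^i(\sqrt n\,y)+b,\ 0\big).
$$
These operators are Lipschitz and quasi-monotone, with the same supremum norms as the terms of the sum. On $C$, their product $\widetilde T$ has size and Lipschitz constant at most $c\varepsilon$, and evaluating it at $Ex$ amounts to evaluating $T$ at $x$.

Moreover, $E^*\widetilde T(Ex)=T(x)$, $E^*N_C(Ex)\subset N_Q(x)$ and $\|E\|=\sqrt3$. Hence an $\varepsilon$-solution $Ex$ for $\widetilde T$ gives a $2\varepsilon$-solution $x$ for $T$. ∎

## 5. Final comments

Sums and products of bounded quasi-monotone operators keep a finite defect of monotonicity, with a bound that does not involve the dimension. For Lipschitz problems satisfying (A1)–(A3), this property alone gives the optimal exponent of the oracle complexity. By Theorem 2.2(b), no other property shared by all such sums or products can lower that exponent.

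Our results do not contain those of [2], which give exact solutions for set-valued operators under much weaker continuity when the constraints are products. Here arbitrary sums and joint constraints are allowed, and Example 2 shows that exact solutions can then fail to exist.

Theorem 2.2(a) is a statement about information. Its algorithm uses Brouwer fixed points and Lipschitz extensions, and we claim no bound on its running time. We also do not know whether the factor $e^{c\sqrt{\ell\log\ell}}$ can be replaced by a power of $\ell$.
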